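# Aborting with Unlimited Precision: A Capacity Study of GELU Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

One real number can hold a node's entire adjacency row, but a small network may be unable to read it back. Feng et al. (2026) show that a ReLU network needs nearly linear width to detect invalid transitions in an $n$-node graph. Their trained models use GELU, softmax attention and layer normalisation. We ask whether those components, given arbitrary real weights, can make detection cheap. For a GELU detector, known VC-dimension bounds only give width $\Omega(\log^{1/4}n)$. We prove that width $\Omega(n^{1/10})$ is necessary, even to beat chance on a random graph, with no assumption on weights, precision or margin. We also prove a polynomial size bound for complete Transformers of any depth. Both results follow from a new count of the graphs that a Pfaffian score can represent. The same method shows that any relation definable in the real exponential field generates at most $2^{O(n^{3/2}\sqrt{\log n})}$ graphs on $n$ nodes. The exponent $3/2$ is the same for every relation, whereas the exponent supplied by VC theory approaches $2$.

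## 1 Introduction

A planner that can notice an illegal step can discard its attempt and start again. Feng et al. (2026) study this ability for path-finding in a fixed directed acyclic graph (DAG), where the model must emit an abort token $\mathtt{x}$ after following a non-edge. They construct a detector with $n$ ReLU units and prove that $\Omega(n/\log^2 n)$ units are necessary.

That lower bound does not cover the models they train. These use GELU and layer normalisation, and their attention weights themselves respond to whether the last step was valid. Such networks compute transcendental functions of the node embeddings, which might extract far more information from each real parameter. This leads to our question:

*Can unlimited precision let a very small GELU Transformer detect the invalid transitions of an arbitrary graph, or must its size still grow polynomially with the number of nodes?*

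Proposition 1 shows that the concern is real: after an arbitrarily small analytic change to GELU, four units suffice for every graph. For GELU itself, the natural tool is Khovanskii's theorem on Pfaffian equations. Its bound is exponential in the *square* of the number of transcendental terms. A system involving all $n$ embeddings therefore gets a bound of $2^{\Omega(n^2)}$, and every graph remains possible.

In Section 4.2, we avoid this loss by cutting the adjacency matrix into narrow strips. Within a strip, a few rows suffice to fix parameters that work for all rows, so Khovanskii's theorem is needed only for small systems. Section 4.3 derives the width bound, and Section 5 extends it to complete Transformers and to definable relations.

We make three contributions: a counting theorem for Pfaffian scores of pairs; polynomial lower bounds for GELU detectors and Transformers with unrestricted weights; and a dimension-independent exponent for the number of graphs definable with exponentials. We do not determine the optimal width with unrestricted weights, which lies between order $n^{1/10}$ and order $n$.

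## 2 Related Work

The closest tool is the VC-dimension bound of Karpinski and Macintyre (1997), which is $O(P^2r^2)$ for a network with $P$ parameters and $r$ Pfaffian units. A detector has $P=\Theta(nr)$, so this exceeds its number of inputs, $n^2$. Applied to a single row of the adjacency matrix, the bound becomes $O(r^4)$. Since $n$ rows can shatter only $\log n$ columns, it yields $r=\Omega(\log^{1/4}n)$. We know of no stronger earlier bound for GELU detectors with unrestricted weights.

For one hidden layer of logistic units on discrete inputs, exponentiating the weights makes the problem algebraic (Bartlett and Williamson, 1996). Li et al. (2026) give near-linear lower bounds for that model. The substitution fails for GELU, because $e^{-(a+b)^2/2}$ contains the joint factor $e^{-ab}$.

For Transformers with infinite precision, Kozachinskiy (2024) treats one softmax layer followed by a ReLU network, and Dooley et al. (2026) study VC dimension and inexpressibility. In our problem, the hard prompts have only four tokens, and the difficulty comes from the vocabulary size. Ravfogel et al. (2026) bound the storage needed for relations between tokens by counting parameter bits.

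In combinatorics, Warren's theorem (1968) bounds the number of graphs generated by a fixed semialgebraic relation by $2^{O(n\log n)}$; see Sauermann (2021) for matching lower bounds. With exponentials, the best general bound we know comes from finite VC dimension $v$ and is $2^{O(n^{2-1/v}\log n)}$ (Alon et al., 2016).

Our use of generic perturbations follows Warren and Karpinski–Macintyre. Reducing to a few rows is analogous to bounding the support constraints of a convex program (Calafiore and Campi, 2005), although our constraints are not convex.

## 3 Model and Method

### 3.1 Detector and Transformer Architecture

Let $G=(V,E)$ be a DAG with $n\ge2$ nodes. GELU is $\sigma(x)=x\Phi(x)$, where $\Phi$ is the standard normal distribution function and $\varphi=\Phi'$. For previous node $p$ and current node $i$, a *width-$r$ detector* computes

$$F(p,i)=\beta+\sum_{h=1}^r w_h\,\sigma(a_{p,h}+b_{i,h}).\tag{1}$$

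This is the abort logit of Feng et al. with GELU in place of ReLU. A fixed target and the hidden biases are absorbed into $a$. The detector *flags* $(p,i)$ if $F(p,i)>0$, and it *detects* $G$ if it flags exactly the non-edges.

A Transformer has $L$ layers, embedding size $d$, $H$ causal softmax heads of size $d/H$ per layer, and GELU feed-forward width $r$. We allow residual connections, learned positional embeddings, tied or untied unembeddings, and layer normalisation with a positive stabiliser. All weights are arbitrary reals, and arithmetic is exact.

Consider inputs "$s\ t\ u_0\ u_1\dots u_j$" with $j\ge1$, $u_0=s$ and $u_j\ne t$, where $s$ can reach $t$ and $u_0,\dots,u_{j-1}$ is a path. The Transformer *solves* $G$ if, on each such input, it generates with probability greater than $1/2$

1. the token $\mathtt{x}$, when $(u_{j-1},u_j)\notin E$;
2. otherwise, a successor of $u_j$ that can reach $t$, when there is one.

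Feng et al. achieve this guarantee with ReLU, $L=1$, $H=2$ and $d,r=O(n)$.

### 3.2 Pfaffian Scores

A *Pfaffian chain* of length $Q$ is a sequence of analytic functions $\psi_1,\dots,\psi_Q:\mathbb R^N\to\mathbb R$ such that each partial derivative of $\psi_j$ is a polynomial in $x,\psi_1,\dots,\psi_j$. A *Pfaffian function* is a polynomial in $x$ and the chain. We say that it has *complexity* $q\ge1$ if $Q\le q$ and all these polynomials have degree at most $2^q$.

Complexity does not increase when we fix variables, add unused variables, rescale the function or add a quadratic polynomial. As a function of its weights, (1) has complexity $2r$, using $\varphi$ and $\Phi$ of each preactivation.

We use the following form of Khovanskii's theorem (Khovanskii, 1991; Gabrielov and Vorobjov, 2004, Theorem 3.1). Suppose that $N$ Pfaffian functions on $\mathbb R^N$ share a chain of length $Q$, with all degrees at most $\Delta$. Then their number of common zeros with nonsingular Jacobian is at most

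$$2^{Q(Q-1)/2}\,\Delta^N\,(2N\Delta)^Q.\tag{2}$$

Throughout, $\log$ has base $2$.

## 4 Theory of Detection with Unrestricted Weights

### 4.1 Resemblance to ReLU Is Insufficient

One might hope to transfer the ReLU bound because the two activations have similar shapes. An oscillation argument in the style of Sontag (1992) rules this out.

**Proposition 1.** *Let $\varepsilon>0$ and $\psi(x)=e^{-x^2}\sin(x^3)$. With activation $\tilde\sigma=\sigma+\varepsilon\psi$, every graph has a detector of width $4$.*

Since $\sigma(x)-\sigma(-x)=x$ and $\psi$ is odd,

$$2\tilde\sigma(x)-2\tilde\sigma(-x)-\tilde\sigma(2x)+\tilde\sigma(-2x)=2\varepsilon\bigl(2\psi(x)-\psi(2x)\bigr).$$

This has the sign of $\sin(x^3)$ whenever $x>0$ and $|\sin(x^3)|\ge1/2$. Take $x=T(\alpha_p+\gamma_i)$, where the numbers $\alpha_p,\gamma_i$ are positive and algebraically independent. The cubes $(\alpha_p+\gamma_i)^3$ are linearly independent over $\mathbb Q$, because each has its own monomial $\alpha_p^2\gamma_i$. By Kronecker's theorem, some $T>0$ puts all $n^2$ sines within $1/2$ of any prescribed signs. This proves the proposition.

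### 4.2 A Strip Decomposition for Counting Graphs

Give each row and column a $d$-dimensional embedding, and let a score with $W$ shared weights compare them.

**Theorem 2.** *Let $f:\mathbb R^d\times\mathbb R^d\times\mathbb R^W\to\mathbb R$ have complexity $q$, with $d\ge1$. Let $\mathcal N$ be the number of $n\times n$ matrices $\bigl(\mathbf 1[f(a_p,b_i,w)>0]\bigr)_{p,i}$ obtained as all $a_p,b_i,w$ vary. For an absolute constant $C$,*

$$\log\mathcal N\le C\,n\,(\sqrt n+W)\,d^2\,(dq^2+\log n).$$

For intuition, treat $d,q,W$ as constants and consider a strip of $m$ columns. Its column embeddings and weights form a vector $y$ of dimension $D=O(m)$. Among all parameters realising a given strip, minimise a generic objective that depends only on $y$.

At the minimum, the constraint gradients of each row must cancel in that row's own coordinates. What remains is a vector in $\mathbb R^D$. These vectors are linearly independent across the rows with nonzero Lagrange multipliers, so there are at most $D$ such rows. Hence $y$ is part of a solution to a system of size $O(m)$, however many rows the strip has.

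By (2), naming $y$ takes $O(m^2+m\log n)$ bits. Given $y$, each row takes $O(\log m)$ bits. Choosing $m\approx\sqrt n$ and summing over the $n/m$ strips gives the exponent $3/2$. Appendices A.1 and A.2 contain the proof.

### 4.3 How Wide Must a GELU Detector Be?

In a *random DAG of density $\rho$*, each forward pair $p<i$ is an edge independently with probability $\rho$. The graph experiments of Feng et al. use $\rho=0.1$.

**Theorem 3.** *For all $\rho,\delta\in(0,1)$, there is $c>0$ such that a random DAG of density $\rho$ has the following property with probability $1-e^{-\Omega(n^2)}$. For every GELU detector of width at most $cn^{1/10}$, the fraction of edges flagged and the fraction of forward non-edges flagged differ by at most $\delta$. In particular, detecting every $n$-node DAG requires*

$$r=\Omega(n^{1/10}).$$

The proof applies Theorem 2 with $d=r$ and $q=2r$, followed by a union bound (Appendix A.3).

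A standard approximation argument gives more when the output weights are even very loosely bounded.

**Proposition 4.** *Let $B\ge16$. Suppose that every $n$-node DAG is detected by a width-$r$ GELU detector with $\sum_h|w_h|\le B$ and $|F(p,i)|\ge1$ for all $p,i$. Then*

$$r=\Omega\!\left(\frac{n}{\log n+\log\log B}\right).$$

Width $n$ suffices with $B=16$ (Appendix A.4). Thus the width is linear up to a logarithmic factor for $B\le2^{n^{O(1)}}$, and width $n^{0.99}$ would require doubly exponential output weights. Theorem 3 limits what weights of any size can achieve.

## 5 Beyond One Hidden Layer

### 5.1 Complete Transformers

A Transformer can spread the edge check across attention, normalisation and several feed-forward layers. Theorem 2 covers all of these at once.

**Theorem 5.** *If a Transformer architecture can solve every $n$-node DAG by a suitable choice of real weights, then*

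$$d^3L^2(r+H)^2=\Omega(\sqrt n).$$

*In particular, when $r=4d$, the embedding size satisfies $d=\Omega(n^{1/10}L^{-2/5})$.*

On the prompts used in the proof, the only correct continuation after a valid step is one fixed target node. The cost therefore comes from deciding whether to abort (Appendix A.5).

### 5.2 Graphs Definable with Exponentials

A relation is *definable in $\mathbb R_{\exp}$* if it is described by a first-order formula over the reals using $+$, $\times$, $<$, $\exp$ and real constants. Arbitrary quantifiers are allowed.

**Theorem 6.** *Let $R\subseteq\mathbb R^d\times\mathbb R^d$ be definable in $\mathbb R_{\exp}$. The number of $n\times n$ matrices $\bigl(\mathbf 1[(a_p,b_i)\in R]\bigr)_{p,i}$ is at most*

$$2^{O_R(n^{3/2}\sqrt{\log n})}.$$

Taking $a_v=b_v$ gives the same bound for labelled graphs with edge relation $R$. The proof gives each matrix entry its own existential witnesses and shows that few of them enter the system for $y$ (Appendix A.6).

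## 6 Conclusion

With unlimited precision, invalid-transition detection still requires polynomial size, both for GELU detectors and for complete GELU Transformers. The proof uses the differential equations these networks satisfy, and an arbitrarily small change of activation can destroy the conclusion. Two questions remain open: whether the exponent $1/10$ in Theorem 3 can be raised to $1-o(1)$, and whether Theorem 6 holds with Warren's bound $2^{O(n\log n)}$.

### AI use statement

This paper was written by Claude (Anthropic). Its proofs have not been machine-checked.

### Reproducibility statement

The paper reports no experiments. Proposition 1 is proved in Section 4.1, and all other results are proved in Appendix A.

## Appendix A: Theoretical Analysis

### A.1 A Short List of Shared Parameters

Let $D\ge1$ and $d,\ell\ge0$. For $i=1,\dots,m$, let $f_{i,+}(y,a,\omega)$ and $f_{i,-}(y,a,\omega)$ be functions on $\mathbb R^D\times\mathbb R^d\times\mathbb R^\ell$ of complexity $q\ge\max(1,\ell)$. The auxiliary variables $\omega$ are needed only for Theorem 6.

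A matrix $A\in\{+,-\}^{n\times m}$ is *feasible at $y$* if there are $a_p$ and $\omega_{pi}$ with

$$f_{i,A_{pi}}(y,a_p,\omega_{pi})>0\qquad\text{for all }p,i.$$

It is *feasible* if it is feasible at some $y$. The functions are *exclusive* if $f_{i,+}(y,a,\omega)$ and $f_{i,-}(y,a,\omega')$ are never both positive.

**Lemma 7.** *Put $k=D(d+1)$.*

*(i) There is a set $Y\subset\mathbb R^D$ of size at most $2^{15k^2q^2}(6nm)^k$ such that every feasible matrix is feasible at some point of $Y$.*

*(ii) If $d\ge1$ and the functions are exclusive, the logarithm of the number of feasible matrices is at most*

$$15k^2q^2+k\log(6nm)+n\bigl(15d^2q^2+d\log(6m)\bigr).\tag{3}$$

*Proof.* Write $\theta=(y,(a_p),(\omega_{pi}))$ and $z_{pi}=(a_p,\omega_{pi})$.

*Step 1: closed constraints.* Define $f_{i,0}(y,z)=M-\|z\|^2$. For an index $j=(p,i,\kappa)$ with $\kappa\in\{+,-,0\}$, put $f_j(\theta)=f_{i,\kappa}(y,z_{pi})$. Let $J_A$ consist of all indices $(p,i,A_{pi})$ and $(p,i,0)$.

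Choose one witness $\theta_A$ for each feasible matrix $A$. There are finitely many, so we can choose $M\ge1$ and $\tau\in(0,1]$ with $f_j(\theta_A)\ge3\tau$ for all feasible $A$ and all $j\in J_A$. Define

$$g_j(\theta)=f_j(\theta)-\epsilon_j-\langle\eta_j,z_{pi}\rangle,
\qquad \tau<\epsilon_j<2\tau,\quad \|\eta_j\|<\frac{\tau}{M+1},$$

and let $K_A=\{\theta:g_j(\theta)\ge0\text{ for all }j\in J_A\}$.

The set $K_A$ is closed and contains $\theta_A$. On $K_A$, the constraint $(p,i,0)$ gives $\|z_{pi}\|^2\le M+\|z_{pi}\|$, so $\|z_{pi}\|\le M+1$. It follows that $f_j\ge\epsilon_j-\tau>0$ for $j\in J_A$. Thus every point of $K_A$ is a witness for $A$. Moreover, all coordinates other than $y$ are bounded on $K_A$. For every $c\in\mathbb R^D$, the function $\frac12\|y-c\|^2$ therefore attains its minimum on $K_A$.

*Step 2: general position.* For a set $S$ of indices, let $\xi$ consist of $y$ and all coordinates of the vectors $z_{pi}$ whose entry $(p,i)$ occurs in $S$, each coordinate listed once. Consider the square system in $(\xi,\lambda)$

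$$g_j(\xi)=0\quad(j\in S),\qquad
\nabla_\xi\Bigl(\tfrac12\|y-c\|^2-\sum_{j\in S}\lambda_jg_j\Bigr)=0.\tag{4}$$

We claim that almost every allowed $(c,\epsilon,\eta)$ has the following two properties.

- (a) At any $\theta$, the gradients of those $g_j$ that vanish at $\theta$ are linearly independent.
- (b) For every $S$, each solution of (4) with all $\lambda_j\ne0$ has nonsingular Jacobian.

We use parametric transversality (Guillemin and Pollack, 1974): if $0$ is a regular value of a smooth map $\Psi(x,\pi)$, then it is a regular value of $\Psi(\cdot,\pi)$ for almost every $\pi$.

For (a), every map $(g_j)_{j\in J}$ is already a submersion in the parameters $\epsilon_j$. For (b), work on the open set where all $\lambda_j\ne0$, and differentiate (4) in the parameters.

- Varying $\epsilon_j$ changes only the equation $g_j=0$.
- Varying a coordinate of $c$ changes only the stationarity equation for that coordinate of $y$.
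- Varying a coordinate of $\eta_j$ changes the stationarity equation for the corresponding coordinate of $z_{pi}$ at rate $\lambda_j\ne0$. Its only other effect is on the equation $g_j=0$.

These derivatives span the target space. There are finitely many sets $J$ and $S$, so the claim follows. Fix one such $(c,\epsilon,\eta)$, to be used for all $A$.

*Step 3: few entries carry multipliers.* Let $A$ be feasible, and let $\theta^*$ minimise $\frac12\|y-c\|^2$ on $K_A$. By (a), the Lagrange multiplier rule applies. After discarding zero multipliers, we obtain a set $S\subseteq J_A$ of constraints vanishing at $\theta^*$ such that, at $\theta^*$,

$$\nabla_\theta\tfrac12\|y-c\|^2=\sum_{j\in S}\lambda_j\nabla_\theta g_j,
\qquad\lambda_j\ne0.\tag{5}$$

For each entry $(p,i)$ occurring in $S$, let $v_{pi}$ be the sum of its terms on the right of (5). For each row $p$ occurring in $S$, let $v_p=\sum_iv_{pi}$. The $v_{pi}$ are nontrivial combinations of disjoint subsets of a linearly independent family, so they are linearly independent. The same holds for the $v_p$.

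The left side of (5) is supported on the $y$-coordinates. Only $v_{pi}$ can have an $\omega_{pi}$-component, so that component vanishes. Likewise, the $a_p$-component of $v_p$ vanishes. Hence every $v_p$ is supported on the $y$-coordinates, and **at most $D$ rows occur in $S$**. The $v_{pi}$ are supported on $y$ and the embeddings of these rows, a space of dimension at most $D+Dd$. Hence **at most $k$ entries occur in $S$**.

*Step 4: counting the candidates.* Call $S$ *small* if it involves at most $D$ rows and at most $k$ entries, and never contains both $(p,i,+)$ and $(p,i,-)$. An entry can occur in five ways, so there are at most $(5nm+1)^k\le(6nm)^k$ small sets.

Let $Y$ consist of the $y$-components of all nonsingular solutions of (4), over all small $S$. By Step 3 and (b), $Y$ contains the $y$-component of $\theta^*$. By Step 1, $A$ is feasible there.

For small $S$, system (4) has at most $k+k\ell+2k\le4kq$ unknowns. Concatenating the chains of its entries gives a common chain of length at most $kq$. Each $g_j$ has degree at most $2^q$, and its partial derivatives have degree at most $2^{q+1}-1$. All degrees in (4) are therefore at most $2^{q+1}$. By (2), the logarithm of the number of nonsingular solutions is at most

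$$\tfrac12k^2q^2+4kq(q+1)+kq\bigl(\log(8kq)+q+1\bigr)\le15k^2q^2.$$

This proves (i).

*Step 5: describing the rows.* Fix $y\in Y$. Apply (i) to the functions $f_{i,\pm}(y,\cdot,\cdot)$ with $a$ as the shared variable, so that $(D,d,n)$ becomes $(d,0,1)$. This gives at most $2^{15d^2q^2}(6m)^d$ points $a$ that together realise every row feasible at $y$. By exclusivity, each point realises at most one row. Choosing $y$ and then each of the $n$ rows proves (ii). ∎

### A.2 Proof of Theorem 2

Put $\Lambda=\sqrt n+W$. If $\Lambda>n$ or $d>\Lambda$, the claim follows from $\mathcal N\le2^{n^2}$. Otherwise, let $m=\lceil\Lambda/d\rceil\le n$.

Choose one parameter setting for each $n\times m$ matrix that the score generates. Let $\tau>0$ be smaller than all the finitely many positive scores in these settings. Take $\ell=0$ and

$$y=(b_1,\dots,b_m,w),\qquad f_{i,\pm}(y,a)=\pm\bigl(f(a,b_i,w)-\tau\bigr).$$

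These functions are exclusive and have complexity $q$. Every generated matrix is feasible when $1$ is read as $+$ and $0$ as $-$.

Here $D=md+W\le3\Lambda$, so $k\le6\Lambda d$. Since $n\le\Lambda^2$, expression (3) is

$$O\bigl(\Lambda^2d\,(dq^2+\log n)\bigr).$$

An $n\times n$ matrix is covered by $\lceil n/m\rceil\le2nd/\Lambda$ strips of $m$ columns. Multiplying these two quantities gives the theorem. ∎

### A.3 Proof of Theorem 3

Let $r=\lfloor cn^{1/10}\rfloor$ with $c\le1$ and $n$ large. Narrower detectors are included by setting output weights to zero. Theorem 2 with $d=r$, $W=r+1$ and $q=2r$ gives

$$\log\mathcal N=O\bigl(n^{3/2}(r^5+r^2\log n)\bigr)\le C'c^5n^2+o(n^2),$$

where $C'$ is absolute.

Put $P=\binom n2$. For a fixed set $T$ of forward pairs, Hoeffding's inequality gives

$$\Pr\Bigl[\bigl||E\cap T|-\rho|T|\bigr|>\gamma P\Bigr]\le2e^{-2\gamma^2P}.$$

Take a union bound over the at most $\mathcal N$ sets of forward pairs that a detector can flag, together with the set of all forward pairs. If $c$ is small in terms of $\gamma$, the total failure probability is $e^{-\Omega(n^2)}$.

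Outside this event, for $\gamma$ small in terms of $\rho$, every such $T$ satisfies

$$\frac{|T\cap E|}{|E|}=\frac{|T|}{P}+O_\rho(\gamma),\qquad
\frac{|T\setminus E|}{P-|E|}=\frac{|T|}{P}+O_\rho(\gamma).$$

Choose $\gamma$ so that the two fractions differ by at most $\delta$. An exact detector has fractions $0$ and $1$, which gives the last statement. ∎

### A.4 Proof of Proposition 4

*Step 1: approximation.* Let $T=\sqrt{2\ln B}$. For $|x|\ge T$,

$$|\sigma(x)-\mathrm{ReLU}(x)|=|x|\,\Phi(-|x|)\le\varphi(x)\le\frac1{2B}.$$

The function $\sigma$ is entire, with $|\sigma(z)|\le2T(1+2TB^4)$ on $|z|=2T$. By Cauchy's estimates, its Taylor polynomial of some degree $K=O(\log B)$ has error at most $1/(2B)$ on $[-T,T]$. Replace $\sigma$ by this polynomial on $[-T,T]$ and by ReLU elsewhere. Each score changes by at most $1/2$, so every decision is preserved.

*Step 2: counting.* We count as in Bartlett et al. (1998). By Warren's theorem, in the form of Goldberg and Jerrum (1995), $N$ polynomials of degree at most $K\ge1$ in $P$ variables have at most $(8eKN)^P$ sign vectors in $\{-,0,+\}^N$.

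A detector has $P\le4nr$ parameters. The signs of the $2n^2r$ affine functions $a_{p,h}+b_{i,h}\pm T$ determine which pieces are used. Given those signs, the $n^2$ scores are polynomials of degree at most $K+1$. There are $2^{\binom n2}$ DAGs with forward edges, so

$$2^{\binom n2}\le(16en^2r)^{4nr}\bigl(8e(K+1)n^2\bigr)^{4nr}.$$

We may assume $r\le n$, and taking logarithms proves the claim. ∎

**Linear upper bound.** Rescaling the gated lookup of Feng et al. gives the width-$n$ detector

$$F(p,i)=2-\frac4\lambda\sum_{v\in V}\sigma\Bigl(\lambda\bigl(\mathbf 1[i=v]+\mathbf 1[(p,v)\in E]-1\bigr)\Bigr).$$

As $\lambda\to\infty$, it tends to $2-4\cdot\mathbf 1[(p,i)\in E]$. For large $\lambda$, it meets the conditions of Proposition 4 with $B=16$.

### A.5 Proof of Theorem 5

*Step 1: the graphs.* Take $n'=\lfloor(n-1)/2\rfloor$ source nodes, $n'$ middle nodes and a sink $t$, adding an isolated node if necessary. Join every source and middle node to $t$. Choose the edges from sources to middle nodes arbitrarily.

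Consider the input "$p\ t\ p\ i$", where $p$ is a source and $i$ is a middle node. If $(p,i)\notin E$, the token $\mathtt{x}$ has probability greater than $1/2$. Otherwise the token $t$ does, since it is the only successor of $i$. The logit difference $z_{\mathtt x}-z_t$ is therefore positive exactly on non-edges.

Write this difference as $f(a_p,b_i,w)$, where $a_p,b_i\in\mathbb R^d$ are the embeddings of $p$ and $i$. The vector $w$ contains the layer weights, four positional embeddings, the embedding of $t$, and the output parameters of $t$ and $\mathtt{x}$. Thus $W=O(Ld(d+r))$, and $f$ generates all $2^{n'^2}$ matrices. Tying weights only restricts $w$.

*Step 2: Pfaffian complexity.* The forward pass consists of $O(L)$ stages. Each new value is either a polynomial of degree at most $3$ in the parameters and earlier values, or one of

$$e^v,\qquad v^{-1},\qquad v^{-1/2},\qquad\varphi(v),\qquad\Phi(v)$$

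for an earlier value $v$. The reciprocal is applied to softmax denominators, and the inverse square root to a variance plus the stabiliser. Both arguments are positive everywhere, so all values are analytic on the whole parameter space.

Add each value $g$ of these five kinds to the chain, placing $\varphi(v)$ before $\Phi(v)$. The respective partial derivatives are

$$g\,\partial v,\qquad-g^2\partial v,\qquad-\tfrac12g^3\partial v,\qquad-vg\,\partial v,\qquad\varphi(v)\,\partial v.$$

By induction, each value at stage $j$ and each of its partial derivatives is a polynomial of degree at most $5^j$ in the parameters and the chain so far. On four tokens, each layer adds $O(r+H)$ chain functions. Hence $f$ has complexity $q=C_0L(r+H)$ for an absolute constant $C_0$, and $W=O(d^2q)$.

*Conclusion.* If $W\ge\sqrt{n'}$, then $d^2q=\Omega(\sqrt n)$ and we are done. Otherwise, Theorem 2 gives $d^2(dq^2+\log n)=\Omega(\sqrt n)$. If $dq^2<\log n$, the left side is at most $2\log^3n$, which is impossible for large $n$. Therefore $d^3q^2=\Omega(\sqrt n)$. The special case follows from $H\le d$. ∎

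### A.6 Proof of Theorem 6

By Wilkie's theorem (1996), every set definable in $\mathbb R_{\exp}$ is a coordinate projection of the zero set of a real polynomial in finitely many variables and their exponentials. Apply this to $R$ and its complement. After adding unused variables, we obtain such functions $G_+$ and $G_-$ with

$$(a,b)\in R\iff\exists\omega\in\mathbb R^\ell:\ G_+(a,b,\omega)=0,$$

$$(a,b)\notin R\iff\exists\omega\in\mathbb R^\ell:\ G_-(a,b,\omega)=0.$$

Let $m=\lceil\sqrt{n\log n}\rceil$. For each $n\times m$ matrix generated by $R$, choose embeddings and a witness $\omega_{pi}$ for every entry. Choose $M$ larger than all the finitely many resulting values of $\|a_p\|^2+\|b_i\|^2+\|\omega_{pi}\|^2$. With $y=(b_1,\dots,b_m)$ and $\tau>0$, define

$$f_{i,\pm}(y,a,\omega)=\tau\bigl(M-\|a\|^2-\|b_i\|^2-\|\omega\|^2\bigr)-G_\pm(a,b_i,\omega)^2.$$

Every generated matrix is feasible. These functions have a common complexity $q\ge\max(1,\ell)$ that depends only on $R$.

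The function $G_+(a,b,\omega)^2+G_-(a,b,\omega')^2$ never vanishes. It therefore has a positive minimum $\mu$ on the compact set where $a,b,\omega,\omega'$ all have squared norm at most $M$. Take $\tau<\mu/(2M)$. If $f_{i,+}(y,a,\omega)$ and $f_{i,-}(y,a,\omega')$ were both positive, then $(a,b_i,\omega,\omega')$ would lie in that set and give a value below $2\tau M<\mu$. The functions are thus exclusive.

Lemma 7(ii) with $D=md$ bounds the logarithm of the number of strips by

$$O_R(m^2+m\log n+n\log n)=O_R(n\log n).$$

An $n\times n$ matrix is covered by $O(\sqrt{n/\log n})$ strips, which proves the theorem. ∎
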